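# A Least-Squares Approach to Robust Variance Estimation in Misspecified Models for Interval-Censored and Panel Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Zhang and Hua (2008) showed that, in a correctly specified Cox model for interval-censored data, the monotone spline maximum likelihood estimator is asymptotically normal and its variance can be estimated by least squares. We remove the assumption that the model is correct, and we also treat panel count data. The monotonicity constraint may then bind in the population. We assume bounded covariates, a bounded number of separated examinations, and Lipschitz, moment and nondegeneracy conditions on the law of the data. The pseudo-true baseline must be bounded, with no flat piece as long as the minimal gap between examinations; its flat pieces are otherwise arbitrary. We obtain the root-$n$ limit law of spline estimators with sufficiently many knots and of the bounded nonparametric maximum likelihood estimator. We give a necessary and sufficient condition for asymptotic linearity. When it holds and the spline dimension is $o(n/\log^3 n)$, a weighted least-squares regression that keeps the ties among the fitted coefficients estimates the variance consistently. The usual sandwich estimator can be inconsistent.

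*Key words and phrases.* Cox model, interval censoring, least squares, misspecification, monotone splines, panel count data, sandwich estimator.

## 1. Introduction

When a regular parametric model is misspecified, the maximum likelihood estimator (MLE) is asymptotically normal about a pseudo-true value, and the sandwich formula estimates its variance (White, 1982). Lin and Wei (1989) proved the corresponding result for Cox regression with right-censored data. With interval censoring the baseline cannot be eliminated. It must be estimated jointly with the regression parameter, under a monotonicity constraint.

Huang, Zhang and Hua (2008), hereafter HZH, studied the monotone spline MLE for this problem; see also Zhang, Hua and Huang (2010). Their Theorem 4.1 gives a rate of convergence, asymptotic normality and a consistent least-squares variance estimator. It assumes a correct model, noninformative examinations and a strictly increasing baseline. HZH left the extension of their method to robust inference as an open problem. Zeng, Mao and Lin (2016) treated the nonparametric MLE in more general models, again under correct specification.

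Two kinds of robustness results are available. For panel counts, Wellner and Zhang (2007), Lu, Zhang and Huang (2009), Hua, Zhang and Tu (2014) and Sun et al. (2026) drop the Poisson assumption but require a correct mean model. For general sieve estimators, Ackerberg, Chen and Hahn (2012) and Chen, Liao and Sun (2014) justify sandwich formulas, the latter under misspecification. Their arguments use unconstrained first-order conditions. When the mean model is wrong, however, the best monotone baseline can have flat pieces on which the nuisance score has nonzero expectation.

The closest work on binding constraints is that of Shapiro (1989), for finite-dimensional parameters, and Jankowski (2014), for linear functionals of the misspecified Grenander estimator. Jankowski assumes finitely many flat pieces and finds both Gaussian and non-Gaussian limits. Her analysis uses the explicit form of the Grenander estimator, which has no counterpart here.

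In this paper we extend Theorem 4.1 of HZH to misspecified models. Under the conditions of Section 4.2 we prove the following.

1. The estimator of the regression parameter has a root-$n$ limit law. Hazards need not be proportional, examinations may be informative, and there may be infinitely many flat pieces.
2. The estimator is asymptotically linear if and only if the solution of a certain least-squares problem is constant on every flat piece.
3. In that case, for splines of dimension $o(n/\log^3n)$, a modified least-squares regression estimates the variance consistently, with no new tuning parameter.
4. Both the estimator of HZH and the ordinary sandwich estimator can be inconsistent.

The main tool is a semiparametric version of Marshall's (1970) lemma.

The paper is organized as follows. Section 2 describes the population least-squares problems, and Section 3 their sieve versions. Section 4 states the results for the two models of HZH, and Section 5 discusses their scope. The proofs are in two appendices.

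## 2. The Least-Squares Approach under Misspecification

We observe $n$ independent copies of $X=(K,T,Y,Z)$, with law $P$ and empirical measure $\mathbb P_n$. Here $T=(T_1<\dots<T_K)$ are examination times in $[a,b]$, $Y$ is a response, and $Z\in R^d$ is a covariate.

Let $\mathcal V=R^d\times L_2[a,b]$, with its Hilbert norm $\|\cdot\|$. We identify $h$ with $(0,h)$ and $\alpha$ with $(\alpha,0)$, and write $e_1,\dots,e_d$ for the unit vectors of $R^d$. For $v=(\alpha,h)$ put
$$v[X]=(\alpha'Z+h(T_1),\dots,\alpha'Z+h(T_K))'.$$
The parameter is $\tau=(\theta,\phi)$, where the log baseline $\phi$ is nondecreasing. The working log-likelihood is $l(\tau;X)=\lambda(\tau[X];Y)$, with $\lambda$ concave in its first argument. Define
$$\dot l(\tau)(v)=\nabla\lambda(\tau[X];Y)'v[X]=\alpha'\dot l_1(\tau)+\dot l_2(\tau)(h),\qquad W(\tau)=-\nabla^2\lambda(\tau[X];Y).$$

The *pseudo-true value* $\tau_0=(\theta_0,\phi_0)$ maximizes $Pl(\tau)$. Put
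$$Q(v,\tilde v)=P\{v[X]'W(\tau_0)\tilde v[X]\},\qquad H(t)=P\dot l_2(\tau_0)(1_{[a,t]}).$$
A *flat* of a monotone function is a maximal open interval on which it is constant. The other points of $(a,b)$ are its *points of increase*.

The function $H$ is the Lagrange multiplier of the monotonicity constraint. It is nonnegative and vanishes outside the flats of $\phi_0$ (Lemma 6.1). In a correct model $H\equiv0$. Define
$$\mathcal H_0=\{h\in L_2: h\text{ is constant on each flat of }\phi_0\},$$
$$\mathcal H_1=\{h\in L_2: h\text{ is constant on each component of }\{H>0\}\},$$
$$\mathcal C=\{(\alpha,h):h\in\mathcal H_1,\ h\text{ is nondecreasing on each flat of }\phi_0\}.$$
Thus $R^d\times\mathcal H_0\subset\mathcal C\subset R^d\times\mathcal H_1$.

The role of the least favorable direction is played by $\xi_0=(\xi_{01},\dots,\xi_{0d})'$, where
$$\xi_{0k}=\operatorname*{argmin}_{h\in\mathcal H_1}Q\big((e_k,-h),(e_k,-h)\big).\tag{2.1}$$
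With $r_k=(e_k,-\xi_{0k})$, set
$$l^*=\big(\dot l(\tau_0)(r_k)\big)_{k\le d},\quad A=\big(Q(r_j,r_k)\big)_{j,k\le d},\quad B=P(l^*)^{\otimes2},\quad\Sigma=A^{-1}BA^{-1}.\tag{2.2}$$

The general limit law involves least squares over the cone $\mathcal C$. For $u$ in the dual space $\mathcal V'$, let
$$v_0(u)=(\alpha,h)=\operatorname*{argmin}_{v\in\mathcal C}\{\tfrac12Q(v,v)-u(v)\},\qquad S(u)=(S_1(u),S_2(u))=\Big(\alpha,\int_a^{\cdot}h\Big).\tag{2.3}$$
Identify $u$ with the pair $u_1=(u(e_k))_{k\le d}$, $u_2(t)=u(1_{[a,t]})$. This makes $\mathcal V'$ a dense subspace of
$$\mathcal U=R^d\times\{u_2\in C[a,b]:u_2(a)=0\}$$
under the supremum norm $\|\cdot\|_\infty$. Finally, let $G$ be the Gaussian limit of the score process
$$G_n=\sqrt n(\mathbb P_n-P)\big(\dot l_1(\tau_0),\ \dot l_2(\tau_0)(1_{[a,\cdot]})\big).$$

## 3. Robust Variance Estimation in Sieve MLE

Let $\mathbf b_1,\dots,\mathbf b_{q_n}$ be the B-splines of order $m\ge2$ on a partition of $[a,b]$ with bounded mesh ratio. Fix $L>\max(|\theta_0|,\sup|\phi_0|)$. The sieve MLE $\hat\tau_n=(\hat\theta_n,\hat\phi_n)$ maximizes $\mathbb P_nl$ over
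$$|\theta|\le L,\qquad\phi=\sum_j\beta_j\mathbf b_j,\qquad-L\le\beta_1\le\dots\le\beta_{q_n}\le L.$$
We write $q_n=\infty$ for the nonparametric MLE, in which $\phi$ ranges over all nondecreasing functions bounded by $L$. We take it to be a left-continuous step function whose jumps in $(a,b)$ are at observed times.

For finite $q_n$, define the *tied spline space*
$$\mathcal H_n=\Big\{\sum_jc_j\mathbf b_j:\ c_j=c_{j-1}\text{ whenever }\hat\beta_j=\hat\beta_{j-1}\Big\}.$$
Put $Q_n(v,\tilde v)=\mathbb P_n\{v[X]'W(\hat\tau_n)\tilde v[X]\}$. Let $\hat\xi_k$ minimize the weighted sum of squares $Q_n((e_k,-h),(e_k,-h))$ over $h\in\mathcal H_n$. With $\hat r_k=(e_k,-\hat\xi_k)$, the proposed estimator is
$$\hat\Sigma_n=\hat A^{-1}\hat B\hat A^{-1},\qquad\hat A_{jk}=Q_n(\hat r_j,\hat r_k),\qquad\hat B_{jk}=\mathbb P_n\{\dot l(\hat\tau_n)(\hat r_j)\,\dot l(\hat\tau_n)(\hat r_k)\}.\tag{3.1}$$
To compute it, add together the B-splines whose fitted coefficients are tied, and apply the parametric sandwich formula to the reduced basis.

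We compare it with two other estimators. The ordinary sandwich $\tilde\Sigma_n$ is (3.1) with $\mathcal H_n$ replaced by the full spline space. The information estimator $\hat{\mathcal O}_n$ of HZH is $\hat A$, computed over the full spline space with $(\nabla\lambda)^{\otimes2}$ in place of $W$.

## 4. Examples and Main Results

### 4.1. The Two Working Models

In both models $\lambda(x;Y)=\sum_{j=1}^{K+1}Y_j\lambda_j(x)$ with $Y_j\ge0$. We write $|Y|=\sum_jY_j\ge1$ and set $x_0=-\infty$, $x_{K+1}=\infty$ and $T_0=0$.

*Cox model for interval-censored data.* Here $Y_j$ indicates that the event falls in $(T_{j-1},T_j]$, with $T_{K+1}=\infty$, and
$$\lambda_j(x)=\log\{F(x_j)-F(x_{j-1})\},\qquad F(x)=1-\exp(-e^x).$$
HZH treat $K=2$.

*Poisson proportional mean model for panel count data.* For $j\le K$, $Y_j$ counts the events in $(T_{j-1},T_j]$ and $\lambda_j(x)=\log(e^{x_j}-e^{x_{j-1}})$. Also $Y_{K+1}=1$ and $\lambda_{K+1}(x)=-e^{x_K}$.

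Both models have the following property on $\{x_1<\dots<x_K\}$.

**(P)** Each $-\nabla^2\lambda_j$ is positive semidefinite, with a null space that does not depend on $x$, and their sum is positive definite.

For panel counts, these matrices are $0$, positive multiples of $(e_j-e_{j-1})^{\otimes2}$ for $2\le j\le K$, and a positive multiple of $e_K^{\otimes2}$, where the $e_j$ are here the unit vectors of $R^K$. For the Cox model, $\log F$ and $\log(1-F)$ have negative second derivatives. The negative Hessian of $\log\{F(y)-F(x)\}$ has negative off-diagonal entries. Its row sums are the negatives of the partial derivatives of $\{F'(y)-F'(x)\}/\{F(y)-F(x)\}$. This ratio is the $F$-average of $1-e^s$ over $(x,y)$, so the row sums are positive and the matrix is positive definite.

### 4.2. Asymptotic Theory

The following conditions are assumed, for some positive constants $c,C,\eta$.

**(C1)** $K$ and $Z$ are bounded, and $E\,\mathrm{var}(Z|T_1)$ is nonsingular.

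**(C2)** $T$ lies in $\Delta_K$, where $\Delta_k=\{t\in[a,b]^k:t_{j+1}-t_j\ge\eta\}$. Given $Z=z$, the pair $(K,T)$ has a density $g(k,t|z)$. With $\pi_j=E(Y_j|K=k,T=t,Z=z)$, the functions $g$ and $\pi_jg$ are bounded and Lipschitz in $t\in\Delta_k$, uniformly in $z$. The examination intensity $\frac d{dt}E\sum_j1\{T_j\le t\}$ is at least $c$ on $[a,b]$.

**(C3)** $\pi_j\ge c$ for all $j$. For panel counts, in addition, $E(e^{c|Y|}|K,T,Z)\le C$, and the conditional covariance matrix of $(Y_1,\dots,Y_K)$ is at least $cI$.

**(C4)** $Pl(\theta,\phi)$ has a maximizer $\tau_0$ over $\theta\in R^d$ and nondecreasing $\phi:[a,b]\to R$. For some $\eta_0>0$, $\phi_0(t+\eta)-\phi_0(t)\ge\eta_0$ for $a\le t\le b-\eta$.

**(C5)** $q_n^{2(p+1)}/n\to\infty$, or $q_n=\infty$. Here $p=1$. If $\phi_0$ has a positive first derivative and a bounded $p$th derivative on $[a,b]$, where $2\le p\le m$, that value of $p$ may be used instead.

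Call $\hat\theta_n$ *asymptotically linear* if $\sqrt n(\hat\theta_n-\theta_0)=\sqrt n\,\mathbb P_n\psi+o_p(1)$ for some $\psi\in L_2(P)^d$ with $P\psi=0$.

**THEOREM 4.1.** *In either working model, suppose that (C1)–(C5) hold. Then:*

*(i)* $\|\hat\tau_n-\tau_0\|=O_p\big(q_n^{-p}+\min\{(q_n/n)^{1/2},n^{-1/3}\}\big)$. *If $q_n=o(n^{1/2})$, then $\hat\phi_n$ is uniformly consistent, and the bound $L$ is inactive with probability tending to one.*

*(ii) The map $S$ has a unique Lipschitz extension to $\mathcal U$, and in $R^d\times C[a,b]$,*
$$\sqrt n\Big(\hat\theta_n-\theta_0,\ \int_a^\cdot(\hat\phi_n-\phi_0)\Big)\to_dS(G).$$
*The law of $S_1(G)$ is equivalent to Lebesgue measure on $R^d$.*

*(iii) $\hat\theta_n$ is asymptotically linear if and only if $\xi_0$ is constant on every flat of $\phi_0$. In that case*
$$\sqrt n(\hat\theta_n-\theta_0)=A^{-1}\sqrt n\,\mathbb P_nl^*+o_p(1)\to_dN(0,\Sigma).$$

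*(iv) If $\hat\theta_n$ is asymptotically linear and $q_n\log^3n=o(n)$, then $\hat\Sigma_n\to_p\Sigma$.*

The condition in (iii) holds whenever $H>0$ throughout every flat, and in particular when there are no flats.

Whether or not it holds, part (ii) permits subsampling. By Politis and Romano (1994, Theorem 2.1), a continuous limit law suffices for subsampling intervals to have asymptotically exact coverage, provided the subsample size tends to infinity and is $o(n)$. This gives valid intervals for each coordinate of $\theta_0$ at every $P$ covered by the theorem.

To compare with Theorem 4.1 of HZH, note that we impose two conditions not stated there: a positive examination intensity and a bounded mesh ratio. Given these, their assumptions imply (C1)–(C5). In their setting $\tau_0$ is the true value, $H\equiv0$, there are no flats, and $A=B=I(\theta_0)$ is the efficient information. Their range of knots has $q_n=o(n^{1/2})$, so by concavity the bound $L$ plays no role. Parts (i)–(iii) of their theorem therefore follow from ours, and their part (iv) follows from Remark 6.1.

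The next result shows that (C4) is stable under perturbation. In particular, it holds near every correct model just described. So is the presence of a binding constraint.

**PROPOSITION 4.1.** *Let $P$ satisfy (C1)–(C4). Let $P_i$ satisfy (C1)–(C3) with the same constants, and let $P_i\to P$ in total variation. Then $P_i$ satisfies (C4) for large $i$. Its pseudo-true value and multiplier converge uniformly to those of $P$.*

The last result shows that neither the dichotomy in (iii) nor the use of ties in (iv) is vacuous.

**PROPOSITION 4.2.** *There are laws $P_\kappa$, $0\le\kappa\le1/2$, of interval-censored data with $K=2$ and $d=1$ that satisfy (C1)–(C4), have the event time independent of $T$ given $Z$, and have the following properties when $n^{1/4}\ll q_n\ll n^{1/2}$.*

*(a) Under $P_0$ the Cox model is correct, but $\hat\theta_n$ is not asymptotically linear.*

*(b) For all small $\kappa>0$, $\hat\theta_n$ is asymptotically linear, but $\tilde\Sigma_n$ and $\hat{\mathcal O}_n^{-1}$ converge in probability to limits different from $\Sigma$.*

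## 5. Conclusion and Discussion

Under (C1)–(C5), the least-squares method of HZH extends to misspecified models with two changes. The regression is weighted by the Hessian, and it is restricted to splines that share the ties of the fitted baseline. The first change is familiar from parametric theory. The second accounts for the monotonicity constraint.

The results are pointwise in $P$. They retain the separation of examinations assumed by HZH, and they do not cover pseudo-true baselines with a flat of length $\eta$ or more. As in Lin and Wei (1989), the target $\theta_0$ of a misspecified analysis generally depends on the observation scheme.

## 6. Appendix A: Proofs

The constants $c,C$ may change from line to line. VW refers to van der Vaart and Wellner (1996). Put
$$\|(\alpha,h)\|_*=|\alpha|+\sup_t\Big|\int_a^th\Big|.$$
Let $\mathcal T_*$ be the convex set of $\tau$ with $|\theta|\le L$, $\phi$ nondecreasing, $|\phi|\le L$ and $\phi(t+\eta)-\phi(t)\ge\eta_0/4$. For $\tau\in\mathcal T_*$, the vector $\tau[X]$ stays in a compact convex subset of $\{x_1<\dots<x_K\}$. On that set, $\lambda$ and its first three derivatives are bounded by $C|Y|$. By (P) and (C3), the conditional mean of $-\nabla^2\lambda$ given $(K,T,Z)$ has eigenvalues in $[c,C]$ there.

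### The pseudo-true value

**LEMMA 6.1.** *Assume (C1)–(C4).*

*(a) $P\dot l_1(\tau_0)=0$ and $H\ge0$. Moreover $H=0$ at $a$, at $b$ and at the points of increase of $\phi_0$.*

*(b) $\phi_0$ is Lipschitz on $(a,b)$, and $H$ has a Lipschitz derivative. We henceforth define $\phi_0(a)$ and $\phi_0(b)$ by continuity.*

*(c) $Q(v,v)$ and $\mathrm{var}\{\dot l(\tau_0)(v)\}$ lie between $c\|v\|^2$ and $C\|v\|^2$. For $\tau\in\mathcal T_*$,*
$$c\|\tau-\tau_0\|^2\le Pl(\tau_0)-Pl(\tau)-\int H\,d\phi\le C\|\tau-\tau_0\|^2.\tag{6.1}$$

*(d) There is a function $w\ge c$ of bounded variation such that*
$$Q(v,\tilde v)=\int wh\tilde h+R(v,\tilde v),\qquad|R(v,\tilde v)|\le C\|v\|_*\Big(|\tilde\alpha|+\int|\tilde h|\Big).\tag{6.2}$$

*Proof.* We have $P\dot l_2(\tau_0)(h)=\int h\Psi$, where
$$\Psi(t)=\sum_k\sum_{i\le k}\sum_{j\le k+1}\iint\partial_i\lambda_j(x)\,\pi_jg\;dt_{-i}\,dP_Z(z).$$
The inner integral is over the slice $t_i=t$ of $\Delta_k$, and $x_r=\theta_0'z+\phi_0(t_r)$. Thus $\Psi$ is bounded and $H(t)=\int_a^t\Psi$.

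(a) Small steps from $\tau_0$ in the directions $\pm e_k$, $\pm1$, $\pm\phi_0$ and $-1_{[a,t]}$ are feasible. They give $P\dot l_1=0$, $H(b)=0$, $\int H\,d\phi_0=0$ and $H\ge0$. Since $H$ is continuous, (a) follows.

(b) Let $s<t$. The slices at $s$ and $t$ differ in measure by $O(t-s)$. On their intersection, $\pi_jg$ changes by $O(t-s)$, and only the coordinate $x_i$ changes. Also $-C\le\sum_j\pi_jg\,\partial_i^2\lambda_j\le-cg$. The lower bound on the intensity therefore gives
$$-C\{t-s+\phi_0(t)-\phi_0(s)\}\le\Psi(t)-\Psi(s)\le C(t-s)-c\{\phi_0(t)-\phi_0(s)\}.\tag{6.3}$$
In particular, $\Psi$ has one-sided limits. A point of increase $t$ minimizes $H$, so $\Psi(t-)\le0\le\Psi(t+)$. For points of increase $s\le t$, the upper bound in (6.3) now yields
$$\phi_0(t+)-\phi_0(s-)\le C(t-s).$$
Applying this to the first and last points of increase in any compact subinterval of $(a,b)$ shows that $\phi_0$ is Lipschitz. By (6.3), so is $\Psi$.

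(c) By (C1), $E|v[X]|^2\ge\alpha'E\,\mathrm{var}(Z|T_1)\alpha\ge c|\alpha|^2$. By (C2), $E\sum_jh(T_j)^2\asymp\|h\|^2$. Hence $E|v[X]|^2\asymp\|v\|^2$. This gives the bounds on $Q$ and, by Taylor's formula and (a), it gives (6.1).

For the variance, the upper bound is immediate. Put $s_j=\nabla\lambda_j'v[X]$. The gradients $\nabla\lambda_1,\dots,\nabla\lambda_K$ form a bounded triangular matrix with diagonal bounded away from zero, so $\sum_{j\le K}s_j^2\ge c|v[X]|^2$. For panel counts, (C3) now bounds the conditional variance below by $c|v[X]|^2$. In the Cox model, the score takes each value $s_j$ with conditional probability at least $c$. Since $\sum_je^{\lambda_j}s_j=0$, the range of these values is at least $\max_j|s_j|$, and the same bound follows.

(d) The terms $W_{ii}h(T_i)\tilde h(T_i)$ define $w$, and the other terms define $R$. Fix $k$, $z$ and all times but $t_i$. By (b) and (C2), each entry of $g\,E(W|k,t,z)$ is a Lipschitz function of $t_i$ on an interval and is zero elsewhere. It therefore has uniformly bounded variation, and so $w$ has bounded variation. The bound $w\ge c$ follows from the lower bound on the intensity. In each term of $R$ that contains $h(t_i)$, integrate by parts in $t_i$. This gives (6.2). ∎

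By (6.1) and concavity, $\tau_0$ is unique as an element of $\mathcal V$.

### Spline preliminaries

Write $q=q_n$, $\delta=1/q$ and $\epsilon=n^{-1/2}$. By (C5), $\delta^{2p}\le\delta^{p+1}=o(\epsilon)$. Let $d_1\le\dots\le d_{q+m}$ be the extended knot sequence. We use the following standard facts (Schumaker, 1981).

First, $\|\sum c_j\mathbf b_j\|^2\asymp\delta\sum c_j^2$ and $\|\sum c_j\mathbf b_j\|_\infty\asymp\max|c_j|$. Second, for $2\le j\le q$, the sum $\sum_{i\ge j}\mathbf b_i$ is the distribution function of a probability measure $\mu_j$ on $J_j=[d_j,d_{j+m-1}]$. Its mean $(d_j+\dots+d_{j+m-1})/m$ is at distance at least $|J_j|/m$ from both ends of $J_j$.

Let $\mu_1$ and $\mu_{q+1}$ be the point masses on $J_1=\{a\}$ and $J_{q+1}=\{b\}$. Put $\gamma_j=\beta_j-\beta_{j-1}$, with $\beta_0=-L$ and $\beta_{q+1}=L$. Then, almost everywhere,
$$\sum_{i<j}\mathbf b_i=\int1_{[a,t]}\,\mu_j(dt),\qquad\phi=L-\sum_{j=1}^{q+1}\gamma_j\int1_{[a,t]}\,\mu_j(dt).\tag{6.4}$$
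The sieve is the simplex $\gamma_j\ge0$, $\sum\gamma_j=2L$. For $q=\infty$ we use the same representation with $\delta=0$, and with the $\mu_j$ ranging over all point masses on $[a,b]$.

For large $n$ the sieve contains a function $\phi_n$, with coefficients $\beta^0$ and increments $\gamma^0$, such that
$$\|\phi_n-\phi_0\|_\infty\le C\delta^p,\qquad\mu_jH\le C\delta^{2p}\ \text{ whenever }\gamma^0_j>0.\tag{6.5}$$
For $p=1$, take $\beta_j^0=\phi_0\{(d_{j+1}+\dots+d_{j+m-1})/(m-1)\}$. If $\gamma_j^0>0$ and $2\le j\le q$, then $J_j$ contains a point of increase of $\phi_0$. At that point $H=H'=0$, so $H\le C\delta^2$ on $J_j$.

For $p\ge2$ we have $H\equiv0$. Take any spline with uniform error $O(\delta^p)$. The preceding spline now has error $O(\delta^2)$ and increments at least $c\delta$. The two coefficient vectors thus differ by $O(\delta^2)$ in each coordinate, so the new one is also increasing. For $q=\infty$, take $\phi_n=\phi_0$.

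### Proof of Theorem 4.1(i)

We use the midpoint device for concave criteria (van de Geer, 2000). Put $\tau_n=(\theta_0,\phi_n)$ and $\bar\tau=(\hat\tau_n+\tau_n)/2$. Then $\bar\tau$ lies in the sieve and in $\mathcal T_*$, and $\mathbb P_nl(\bar\tau)\ge\mathbb P_nl(\tau_n)$. By (6.1) and (6.5),
$$Pl(\tau)-Pl(\tau_n)\le-c\|\tau-\tau_n\|^2+C\delta^{2p},\qquad\tau\in\mathcal T_*.$$

Consider the sieve elements of $\mathcal T_*$ within distance $r$ of $\tau_n$. Their $L_2$ bracketing entropy at level $s\le r$ is at most
$$C\min\{1/s,\ q\log(Cr/s)\}.$$
The first bound is that for bounded monotone functions (VW, Theorem 2.7.5). The second follows by covering a coefficient ball of radius $Cr\sqrt q$ with cubes of side $s$.

On $\mathcal T_*$ we have $|l(\tau)-l(\tilde\tau)|\le C|Y|\,|(\tau-\tilde\tau)[X]|$. By (C3), a small fixed multiple of the class $\{l(\tau)-l(\tau_n)\}$ therefore has radius $Cr$, and the same entropy bound, in the Bernstein norm. Lemma 3.4.3 of VW bounds the expected supremum of its empirical process by
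$$CJ\{1+J/(r^2\sqrt n)\},\qquad J=\min(\sqrt r,\sqrt q\,r).$$
Theorem 3.4.1 of VW gives the asserted rate for $\bar\tau-\tau_n$, and hence for $D=\hat\tau_n-\tau_0$. In particular,
$$\|D\|^2=o_p(\epsilon),\qquad\delta\|D\|=o_p(\epsilon).\tag{6.6}$$
If $q=o(\sqrt n)$, then $\max_j|\hat\beta_j-\beta_j^0|\le C\sqrt q\,\|\hat\phi_n-\phi_n\|=o_p(1)$. This proves the rest of (i). ∎

### The likelihood equations

Put $H_n(t)=\mathbb P_n\dot l_2(\hat\tau_n)(1_{[a,t]})$. Statements about $\hat\tau_n$ below hold with probability tending to one.

**LEMMA 6.2.** *Assume (C1)–(C5). Uniformly in $k$ and $t$,*
$$\epsilon G_{n,1k}=Q(D,e_k)+o_p(\epsilon),\qquad H_n(t)=H(t)+\epsilon G_{n,2}(t)-Q(D,1_{[a,t]})+o_p(\epsilon).\tag{6.7}$$
*Moreover $H_n\ge-o_p(\epsilon)$ uniformly on $[a,b]$. Also $H_n\le o_p(\epsilon)$ uniformly on the union of $\{a,b\}$ and the intervals $J_j$ with $\hat\gamma_j>0$. This union contains every point of increase of $\hat\phi_n$.*

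*Proof. Step 1: linearization.* Since $\hat\phi_n$ is monotone and $\phi_0$ is Lipschitz, part (i) gives $\hat\phi_n\le\phi_0+o_p(1)$ uniformly on $[a,b-\eta]$. Likewise $\hat\phi_n\ge\phi_0-o_p(1)$ uniformly on $[a+\eta,b]$. Hence $\hat\tau_n\in\mathcal T_*$.

The scores $\dot l(\tau)(v)$, for $\tau\in\mathcal T_*$ and $v=e_k$ or $1_{[a,t]}$, have $L_2(P)$ bracketing entropy $O(1/s)$, so they form a Donsker class. Their $L_2(P)$ distance from $\dot l(\tau_0)(v)$ is at most $C\|\tau-\tau_0\|$. By Taylor's formula,
$$P\dot l(\hat\tau_n)(v)=P\dot l(\tau_0)(v)-Q(D,v)+O(\|D\|^2).$$
Asymptotic equicontinuity, (6.6) and $\mathbb P_n\dot l_1(\hat\tau_n)=0$ now give (6.7). We also obtain $G_n\to_dG$, with $G\in\mathcal U$ almost surely.

By (6.4), optimality over the simplex gives a number $\nu_n$ such that
$$\mu_jH_n\ge\nu_n\text{ for all }j,\quad\text{with equality if }\hat\gamma_j>0.\tag{6.8}$$

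*Step 2: local oscillation.* Fix a large constant $C_0$. Let $\omega_n$ be the largest oscillation of $H_n-H$ on an interval of length $C_0(\delta+\|D\|^2)$. We show that $\omega_n=o_p(\epsilon)$. By (6.2) and (6.7),
$$V_n(t):=H_n(t)-H(t)+\int_a^tw(\hat\phi_n-\phi_0)=\epsilon G_{n,2}(t)-R(D,1_{[a,t]})+o_p(\epsilon).$$
By (6.2), (6.6) and equicontinuity, $V_n$ oscillates by $o_p(\epsilon)$ on such intervals. Since $\hat\phi_n$ is bounded and $\|D\|^2=o_p(\epsilon)$, it remains to prove
$$\sup_{|J|\le C_0\delta}\int_J|\hat\phi_n-\phi_0|=o_p(\epsilon),\tag{6.9}$$
where $J$ ranges over intervals. By passing to subsequences, we may treat two cases separately.

If $q\ge n^{2/5}$, the Cauchy–Schwarz inequality bounds the left side by $C\delta^{1/2}\|D\|=O_p(n^{-8/15})$.

If $q<n^{2/5}$, the bound $L$ is inactive, so $\nu_n=H_n(a)=H_n(b)=0$. Let $\Gamma=(\int w\mathbf b_i\mathbf b_j)$, and let $\beta(y)$ minimize $\frac12\beta'\Gamma\beta-y'\beta$ over nondecreasing vectors. A nondecreasing $\beta$ equals $\beta(y)$ exactly when the sums $\sum_{i<j}(y-\Gamma\beta)_i$ are nonnegative, vanish at $j=q+1$, and vanish whenever $\beta_j>\beta_{j-1}$. Put $s_j=1\{\gamma_j^0=0\}\mu_jH$ and
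$$\hat y_j=(\Gamma\hat\beta)_j+(\mu_{j+1}-\mu_j)H_n,\qquad y_j^0=(\Gamma\beta^0)_j+s_{j+1}-s_j.$$
Then $\hat\beta=\beta(\hat y)$ by (6.8), and $\beta^0=\beta(y^0)$. By (6.4) and (6.5), uniformly in $j$,
$$\hat y_j-y_j^0=(\mu_{j+1}-\mu_j)V_n+\int w(\phi_0-\phi_n)\mathbf b_j+O(\delta^{2p})=o_p(\epsilon).$$
Lemma 7.1, applied to $\Gamma/\delta$, gives $\delta\|\hat\beta-\beta^0\|_\infty=o_p(\epsilon)$. Together with (6.5), this proves (6.9).

*Step 3: the end points.* Let $j$ be the first index with $\hat\gamma_j>0$. To the left of $J_j$ we have $\hat\phi_n=-L$, so $J_j$ lies within $C(\delta+\|D\|^2)$ of $a$. Since $H\ge0=H(a)$,
$$0=H_n(a)\ge\nu_n=\mu_jH_n\ge\mu_j(H_n-H)\ge-\omega_n.$$
The last index with $\hat\gamma_j>0$ similarly gives $H_n(b)\ge\nu_n\ge H_n(b)-\omega_n$. Thus $|\nu_n|\le\omega_n$ and $|H_n(b)|\le\omega_n$. For $q=\infty$, the lemma now follows from (6.8).

*Step 4: from averages to points.* On each interval of length $O(\delta)$, $H$ is within $C\delta^{2p}$ of an affine function. This follows from Lemma 6.1(b) if $p=1$, and from $H\equiv0$ otherwise. By Step 2, $H_n$ is within $o_p(\epsilon)$ of an affine function on each such interval, uniformly.

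Hence $\mu_jH_n$ differs by $o_p(\epsilon)$ from the value of $H_n$ at the mean of $\mu_j$. These means run from $a$ to $b$ with gaps $O(\delta)$. So (6.8) and Step 3 give $H_n\ge-o_p(\epsilon)$ everywhere.

If $\hat\gamma_j>0$, the affine approximation on $J_j$ is at least $-o_p(\epsilon)$ at both ends and at most $o_p(\epsilon)$ at the mean. The mean is at least $|J_j|/m$ from each end. The approximation is therefore at most $o_p(\epsilon)$ throughout $J_j$. ∎

### Proof of Theorem 4.1(ii)

Lemma 6.1 verifies the assumptions of Appendix B. Theorem 7.1(c) gives the Lipschitz extension of $S$. Lemma 6.2 says that $\sqrt nD$ is an $(\epsilon,\zeta_n)$-solution for $G_n$, in the sense of Appendix B, with $\zeta_n=o_p(1)$.

Let $I_Mu\in\mathcal V'$ be obtained by keeping $u_1$ and interpolating $u_2$ linearly on $M$ equal cells. Then $\sqrt nD$ is an $(\epsilon,\zeta_n+\|G_n-I_MG_n\|_\infty)$-solution for $I_MG_n$. By Theorem 7.1(a),
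$$\|\sqrt nD-v_\epsilon(I_MG_n)\|_*\le C(\zeta_n+\|G_n-I_MG_n\|_\infty).$$
By Theorem 7.1(b) and (c), $v_\epsilon\to v_0$ uniformly on bounded subsets of the finite-dimensional range of $I_M$. Asymptotic equicontinuity of $G_n$ then gives, for every $s>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr\{\|\sqrt nD-v_0(I_MG_n)\|_*>s\}=0.\tag{6.10}$$
Since $S(I_MG_n)\to_dS(I_MG)$ for fixed $M$, and $S(I_MG)\to S(G)$ almost surely, the asserted convergence follows. By the same argument it holds jointly with that of $\sqrt n(\mathbb P_n-P)\psi$, for any $\psi\in L_2(P)^d$.

By Lemma 6.1(c) and the Riesz theorem, each $u\in\mathcal V'$ has the form $u(v)=\mathrm{cov}\{\dot l(\tau_0)(v_u),\dot l(\tau_0)(v)\}$ for some $v_u\in\mathcal V$. By the Cameron–Martin theorem, $G+u$ and $G$ have equivalent laws. Since $\mathcal V'$ is dense, the support of $G$ is all of $\mathcal U$.

The cone $\mathcal C$ is invariant under translation by $\alpha\in R^d$, so $S_1(u+Q(\alpha,\cdot))=S_1(u)+\alpha$. The law of $S_1(G)$ is thus equivalent to all its translates. By Fubini's theorem it is equivalent to Lebesgue measure. ∎

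### Proof of Theorem 4.1(iii)

We need an elementary fact. Let $E\subset[a,b]$ be closed and contain $a$ and $b$. Then
$$\overline{\mathrm{span}}\{1_{[t,b]}:t\in E\}=\{h\in L_2:h\text{ is constant on each component of }E^c\}.\tag{6.11}$$
Indeed, suppose that $h$ belongs to the right side and is orthogonal to the left side. Then $\int_t^bh$ vanishes on $E$ and is affine on each component of $E^c$, so $h=0$.

The normal equations of (2.1) give
$$Q(v,r_k)=(A\alpha)_k\qquad\text{for }v=(\alpha,h)\in\mathcal V_1:=R^d\times\mathcal H_1.\tag{6.12}$$
The matrix $A$ is positive definite by Lemma 6.1(c).

*Sufficiency.* If each $\xi_{0k}\in\mathcal H_0$, then $\pm r_k\in\mathcal C$, and so $Q(v_0(u),r_k)=u(r_k)$. By (6.12), $S_1(u)=A^{-1}(u(r_k))_{k\le d}$ on $\mathcal V'$. Now
$$(I_MG_n)(r_k)=\sqrt n(\mathbb P_n-P)\dot l(\tau_0)(e_k,-\xi_{0k}^M),$$
where $\xi^M_{0k}$ is the cellwise average of $\xi_{0k}$. These averages converge to $\xi_{0k}$ in $L_2$. Lemma 6.1(c) and (6.10) therefore give
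$$\sqrt n(\hat\theta_n-\theta_0)=A^{-1}\sqrt n(\mathbb P_n-P)l^*+o_p(1).$$
Finally, $Pl^*=-\int\xi_0H'=0$, because $H'$ vanishes almost everywhere on $\{H=0\}$ and integrates to zero over each component of $\{H>0\}$.

*Necessity.* We reduce the question to linearity of $S_1$, in the spirit of Fang and Santos (2019). If $\hat\theta_n$ is asymptotically linear, the joint convergence above shows that $(G,S_1(G))$ is centered Gaussian. Take an independent copy $\tilde G$ of $G$. The sum of the two pairs, divided by $\sqrt2$, has the same law as each pair. Since $S_1$ is positively homogeneous,
$$S_1(G+\tilde G)=S_1(G)+S_1(\tilde G)\quad\text{almost surely}.$$
By continuity and full support, $S_1$ is linear on $\mathcal U$.

Let $\Pi$ be the $Q$-projection onto $\mathcal C$, and put $x_k=\sum_j(A^{-1})_{kj}r_j$. By (6.12), $Q(x_k,\Pi x)$ is the $k$th coordinate of $S_1(Q(x,\cdot))$. It is therefore continuous and linear in $x\in\mathcal V_1$. It agrees with $Q(x_k,x)$ on $\mathcal C$, whose span is dense in $\mathcal V_1$ by (6.11) with $E=\{H=0\}$. Hence $Q(x_k,x-\Pi x)=0$ for all $x\in\mathcal V_1$.

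Take $x=\pm x_k$. Since also $Q(\Pi x,x-\Pi x)=0$, we get $x=\Pi x$. Thus $x_k\in\mathcal C\cap(-\mathcal C)=R^d\times\mathcal H_0$ for every $k$, and the same holds for every $r_k$. ∎

### Proof of Theorem 4.1(iv)

*Step 1: the tied space.* The space $\mathcal H_n$ is spanned by $1$ and the distribution functions of those $\mu_j$, $2\le j\le q$, with $\hat\gamma_j>0$. Call these indices active.

By (i), each fixed neighborhood of a point of increase $t$ of $\phi_0$ meets an active $J_j$ with probability tending to one. So the $L_2$ distance from $1_{[t,b]}$ to $\mathcal H_n$ is $o_p(1)$. By (6.11), the same holds for each element of $\mathcal H_0$. By (iii), the $L_2$ projection $\xi_{nk}$ of $\xi_{0k}$ onto $\mathcal H_n$ thus satisfies $\|\xi_{nk}-\xi_{0k}\|=o_p(1)$.

By Lemma 6.2, a fixed compact subinterval of $\{H>0\}$ meets no active $J_j$ with probability tending to one. Functions with integral zero that are supported in such a subinterval are then orthogonal to $\mathcal H_n$. These functions span a dense subspace of $\mathcal H_1^\perp$. The functional $h\mapsto Q(r_k,h)$ is represented by an element of $\mathcal H_1^\perp$. Therefore
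$$\sup\{|Q(r_k,h)|:h\in\mathcal H_n,\ \|h\|\le1\}=o_p(1).\tag{6.13}$$

*Step 2: empirical norms.* Put $\|v\|_n^2=\mathbb P_n\{|Y|^2|v[X]|^2\}$. With probability tending to one, every spline $h$ satisfies
$$c\|h\|^2\le Q_n(h,h),\qquad\|h\|_n\le C\|h\|.\tag{6.14}$$
To prove this we use the matrix Chernoff bound (Tropp, 2012). Consider $n$ independent copies of a positive semidefinite $q\times q$ matrix with norm at most $M$, whose mean has eigenvalues in $[c,C]$. Their average has eigenvalues in $[c/2,2C]$, except with probability at most $2q\exp(-c'n/M)$.

An orthonormal spline basis $(f_i)$ satisfies $\sum_if_i(t)^2\le Cq$. By (C3) we may truncate at $|Y|\le C\log n$, so the bound applies with $M=Cq\log^2n$. This proves (6.14) with $W(\tau_0)$ in place of $W(\hat\tau_n)$. By (P), $W(\hat\tau_n)\ge cW(\tau_0)$, and (6.14) follows.

Let $\xi^s$ be the nonrandom projection of $\xi_{0k}$ onto the full spline space. Markov's inequality gives $\|\xi^s-\xi_{0k}\|_n=o_p(1)$, and (6.14) gives $\|\xi_{nk}-\xi^s\|_n=o_p(1)$. Hence $\|\xi_{nk}-\xi_{0k}\|_n=o_p(1)$.

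The variable $|D[X]|$ is bounded, and $\mathbb P_n|D[X]|^2=o_p(1)$ by (i) and the Glivenko–Cantelli property of bounded monotone functions. Truncating the integrable variable $|Y|^2|r_k[X]|^2$ gives
$$\mathbb P_n\{|D[X]|^2\,|Y|^2\,|r_k[X]|^2\}=o_p(1).\tag{6.15}$$

*Step 3: the regression.* Over splines with $\|h\|\le1$, the supremum of $|(\mathbb P_n-P)\{r_k[X]'W(\tau_0)h[X]\}|$ has second moment at most $Cq/n$, by expansion in $(f_i)$. Also $\|W(\hat\tau_n)-W(\tau_0)\|\le C|Y||D[X]|$. Together with (6.13)–(6.15), these bounds show that
$$|Q_n((e_k,-\xi_{nk}),h)|\le o_p(1)\|h\|\quad\text{uniformly over }h\in\mathcal H_n.$$
For $h=\hat\xi_k-\xi_{nk}$, the normal equations give
$$c\|h\|^2\le Q_n(h,h)=Q_n((e_k,-\xi_{nk}),h).$$
Thus $\|h\|=o_p(1)$, and $\|\hat r_k-r_k\|_n=o_p(1)$. By (6.15), the Cauchy–Schwarz inequality and the law of large numbers, $\hat A\to_pA$ and $\hat B\to_pB$. ∎

*Remark 6.1.* Suppose that $q_n=o(\sqrt n)$. Replace $\mathcal H_n$ by the full spline space and $\mathcal H_1$ by $L_2$. The conclusions of Step 1 are then immediate, and Steps 2 and 3 are unchanged. So $\tilde\Sigma_n$ converges to (2.2) computed over $L_2$.

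The same argument applies with $(\nabla\lambda)^{\otimes2}$ in place of $W$. The lower bound in (6.14) now follows from Lemma 6.1(c) and uniform consistency of $\hat\phi_n$. So $\hat{\mathcal O}_n$ converges to the second-moment matrix of the residual of $\dot l_1(\tau_0)$ after projection onto $\{\dot l_2(\tau_0)(h):h\in L_2\}$. In the setting of HZH this matrix is $I(\theta_0)$.

### Proof of Proposition 4.1

Let $\tau_i$ maximize $P_il$ over $|\theta|\le L$ and nondecreasing $\phi$ with $|\phi|\le L$. It exists by Helly's theorem and Fatou's lemma. By uniform integrability, $\sup_{\mathcal T_*}|P_il-Pl|\to0$. Applying (6.1) to $(\tau_i+\tau_0)/2$ gives $\|\tau_i-\tau_0\|\to0$. As in Step 1 of Lemma 6.2, $\tau_i\in\mathcal T_*$ for large $i$.

Write $\phi_i=L-\int1_{[a,t]}\gamma(dt)$ almost everywhere, where $\gamma$ is a measure of mass $2L$. Optimality over $\gamma$ shows that $H_i(t)=P_i\dot l_2(\tau_i)(1_{[a,t]})$ is minimal at each point of increase of $\phi_i$. This is the only optimality property used in Lemma 6.1(b).

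Hence the $\phi_i$, defined at $a$ and $b$ by continuity, are uniformly Lipschitz, and they converge uniformly to $\phi_0$. The bound $L$ is then inactive, and concavity makes $\tau_i$ a global maximizer. Uniform convergence of $H_i$ follows from that of $\tau_i$ and from $P_i\to P$. ∎

### Proof of Proposition 4.2

Take $[a,b]=[1,4]$, $\eta=1$ and $J=(5/4,7/4)$. Let $\theta_0=0$, and let $\phi_0(t)$ be the length of $[1,t]\setminus J$. Let $Z$ be uniform on $\{-1,0,1\}$, and put
$$\chi(z)=3z^2-2,\qquad\rho(t)=1_J(t)\sin\{4\pi(t-5/4)\},\qquad\sigma(t)=(t-3)_+/4.$$
Given $Z=z$, let $T$ have density $\frac12\{1+\rho(t_1)\sigma(t_2)(z+\chi(z))\}$ on $\Delta_2$. Independently, let the event time have survival function $\{1-\kappa\chi(z)\}\{1-F(\phi_0(t))\}$ on $[1,4]$. Conditions (C1)–(C3) hold.

The conditional mean of $\nabla\lambda$ at $\tau_0$ is $\kappa\chi(z)\nabla\lambda_1$, which does not vary with $t_1\in J$. Since $E\chi(Z)=EZ\chi(Z)=\int\rho=0$,
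$$P_\kappa\dot l(\tau_0)(\alpha,h)=c_1\kappa\int\rho h\qquad\text{for some }c_1>0.$$
Thus $H(t)=c_1\kappa\int_a^t\rho$. It vanishes outside $J$, and it is positive on $J$ if $\kappa>0$. By concavity, $P_\kappa l(\tau)\le P_\kappa l(\tau_0)-\int H\,d\phi$, so (C4) holds.

For $h\in\mathcal H_0$ we have $Q(e_1,h)=0$. Indeed, the part of the density containing $\rho$ integrates to zero over $t_1\in J$, and the remaining integrand is odd in $z$. So the minimizer of the criterion in (2.1) over $\mathcal H_0$ is zero.

At $\kappa=0$, on the other hand,
$$Q(e_1,\rho)=\tfrac12E(Z^2)\iint\rho(t_1)^2\sigma(t_2)\,E(W_{11}+W_{12}|T=t)\,dt>0,$$
by the signs of the row sums found in Section 4.1. Hence, at $\kappa=0$,
$$a_0:=Q(e_1,e_1)>\min_{h\in L_2}Q((e_1,-h),(e_1,-h))=:i_0.$$
For $\kappa=0$ we have $\mathcal H_1=L_2$, so $\xi_0\notin\mathcal H_0$. Theorem 4.1(iii) gives (a).

For $\kappa>0$ we have $\mathcal H_1=\mathcal H_0$ and $\xi_0=0$, so $\hat\theta_n$ is asymptotically linear. The forms $Q(v,v)$ and $P_\kappa\{\dot l(\tau_0)(v)\}^2$ are affine in $\kappa$, uniformly equivalent to $\|v\|^2$, and equal at $\kappa=0$. As $\kappa\downarrow0$, therefore, $\Sigma\to1/a_0$. The limits of $\tilde\Sigma_n$ and $\hat{\mathcal O}_n^{-1}$ in Remark 6.1 both tend to $1/i_0$. This proves (b). ∎

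## 7. Appendix B: A General Stability Theorem

This section is deterministic. Let $Q$ be a symmetric bilinear form on $\mathcal V$ with $Q(v,v)\asymp\|v\|^2$ that satisfies (6.2), where $w\ge c$ has bounded variation. Let $\phi_0$ be continuous and nondecreasing. Let $H\ge0$ be continuously differentiable and vanish at $a$, at $b$ and at the points of increase of $\phi_0$.

For $\epsilon>0$, call $v=(\alpha,h)\in\mathcal V$ *feasible* if $\phi=\phi_0+\epsilon h$ is nondecreasing. For $u\in\mathcal V'$, let $v_\epsilon(u)$ be the feasible minimizer of
$$\tfrac12Q(v,v)-u(v)-\epsilon^{-1}\int hH'.\tag{7.1}$$

Now let $u=(u_1,u_2)$ consist of any vector and any bounded function. A feasible $v$ is an *$(\epsilon,\zeta)$-solution for $u$* if $|u_{1k}-Q(v,e_k)|\le\zeta$ for all $k$, and the function
$$N(t)=\epsilon^{-1}H(t)+u_2(t)-Q(v,1_{[a,t]})$$
satisfies $N\ge-\zeta$ on $[a,b]$ and $N\le\zeta$ at $a$, at $b$ and at the points of increase of $\phi$.

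**THEOREM 7.1.** *There is a constant $C$, not depending on $\epsilon$, such that the following hold for all $u,\tilde u\in\mathcal V'$.*

*(a) $v_\epsilon(u)$ is an $(\epsilon,0)$-solution for $u$. Every $(\epsilon,\zeta)$-solution $v$ for $u$ satisfies $\|v-v_\epsilon(u)\|_*\le C\zeta$.*

*(b) $\|v_\epsilon(u)-v_0(u)\|_*\to0$ as $\epsilon\downarrow0$.*

*(c) $\|v_\epsilon(u)-v_\epsilon(\tilde u)\|_*\le C\|u-\tilde u\|_\infty$ for every $\epsilon\ge0$.*

Part (b) is an instance of the differentiability theory of Mignot (1976) and Haraux (1977), and we include its proof. Parts (a) and (c) are what allow that theory to be applied to the nondifferentiable paths of $G$.

*Proof.* (a) Given a feasible $v$, define $y\in L_2$ by
$$\int wyf=\int(w\phi_0+H')f+\epsilon u(f)-\epsilon R(v,f),\qquad f\in L_2.$$
Then $\epsilon N(t)=\int_a^tw(y-\phi)$. Let $\phi^\circ$ be the $L_2(w)$ projection of $y$ onto the nondecreasing functions. Let $\mathcal Y,\Phi,\Phi^\circ$ be the primitives of $wy,w\phi,w\phi^\circ$, regarded as functions of $\int_a^tw$.

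By the classical description of isotonic projection (see Natile and Savaré, 2009), $\Phi^\circ$ is the greatest convex minorant of $\mathcal Y$. It touches $\mathcal Y$ at the end points and at the points of increase of $\phi^\circ$. For $v=v_\epsilon(u)$, optimality gives $u(e_k)=Q(v,e_k)$ and $\phi=\phi^\circ$. This proves the first claim.

Let $v$ be an $(\epsilon,\zeta)$-solution. Then $\Phi-\epsilon\zeta$ is a convex minorant of $\mathcal Y$, so $\Phi-\epsilon\zeta\le\Phi^\circ$. At the end points and at the points of increase of $\phi$, we have $\Phi^\circ\le\mathcal Y\le\Phi+\epsilon\zeta$. On the remaining intervals $\Phi$ is affine and $\Phi^\circ$ is convex, so $\Phi^\circ\le\Phi+\epsilon\zeta$ there too.

Put $v^\circ=(\alpha,(\phi^\circ-\phi_0)/\epsilon)$. Since $1/w$ has bounded variation, integration by parts gives $\|v^\circ-v\|_*\le C\zeta$.

Write $z=(\alpha_z,h_z)=v_\epsilon(u)-v^\circ$. The projection inequality $\int w(y-\phi^\circ)h_z\le0$ becomes
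$$\epsilon^{-1}\int h_zH'+u(h_z)-Q(v^\circ,h_z)\le R(v-v^\circ,h_z)\le C\zeta\|h_z\|.$$
By (6.2) we also have $|u(\alpha_z)-Q(v^\circ,\alpha_z)|\le C\zeta|\alpha_z|$. Adding the two bounds gives
$$\epsilon^{-1}\int h_zH'+u(z)-Q(v^\circ,z)\le C\zeta\|z\|.$$
Since $v^\circ$ is feasible, optimality of $v_\epsilon(u)$ gives
$$\epsilon^{-1}\int h_zH'+u(z)-Q(v_\epsilon(u),z)\ge0.$$
Subtraction yields $Q(z,z)\le C\zeta\|z\|$. Hence $\|z\|_*\le C\|z\|\le C\zeta$, which proves (a).

(b) For feasible $v$, the last term of (7.1) equals $\epsilon^{-2}\int H\,d\phi\ge0$. Comparison with $v=0$ shows that this term and $\|v_\epsilon(u)\|$ remain bounded. The function component of $v_\epsilon(u)$ is nondecreasing on each flat of $\phi_0$. On a compact subinterval of $\{H>0\}$ its oscillation is therefore $O(\epsilon)$. So every weak limit point $\bar v$ of $v_\epsilon(u)$ lies in $\mathcal C$.

Let $\mathcal C_0\subset\mathcal C$ be the convex cone of all $(\alpha,h)$ for which $h$ is a finite sum
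$$h=f\circ\phi_0+\sum_ic_i1_{[t_i,b]},\qquad f\text{ Lipschitz},\quad c_i\ge0,\quad H(t_i)=0.$$
Each such element is feasible for small $\epsilon$ and has $\int hH'=0$.

We claim that $\mathcal C_0$ is dense in $\mathcal C$. If $t$ is a point of increase of $\phi_0$, then $1_{[t,b]}$ equals $1\{\phi_0\ge\phi_0(t)\}$ or $1\{\phi_0>\phi_0(t)\}$ almost everywhere. By (6.11), the functions $f\circ\phi_0$ are thus dense in $\mathcal H_0$. For $(\alpha,h)\in\mathcal C$, the function $h$ is an element of $\mathcal H_0$ plus the $L_2$-convergent sum of $h1_J$ over the flats $J$. After truncation, $h1_J$ is an element of $\mathcal H_0$ plus $\int_J1_{[t,b]}\,dh(t)$. Here $dh$ is a finite positive measure carried by $\{H=0\}$. Approximating it by discrete measures proves the claim.

By weak lower semicontinuity,
$$\tfrac12Q(\bar v,\bar v)-u(\bar v)\le\tfrac12Q(v,v)-u(v)$$
for all $v\in\mathcal C_0$, and hence for all $v\in\mathcal C$. So $\bar v=v_0(u)$. Weak convergence in $\mathcal V$ implies convergence in $\|\cdot\|_*$, by the Arzelà–Ascoli theorem.

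(c) An $(\epsilon,0)$-solution for $\tilde u$ is an $(\epsilon,\|u-\tilde u\|_\infty)$-solution for $u$. Apply (a), and use (b) for $\epsilon=0$. ∎

The following auxiliary bound was used in Lemma 6.2. It is of the type studied by Lebair and Shen (2015), and we claim no novelty for it.

**LEMMA 7.1.** *Let $\Gamma$ be symmetric, with eigenvalues in $[c_1,c_2]\subset(0,\infty)$ and $\Gamma_{ij}=0$ for $|i-j|\ge m$. Let $\beta(y)$ minimize $\frac12\beta'\Gamma\beta-y'\beta$ over nondecreasing vectors. Then $\|\beta(y)-\beta(\tilde y)\|_\infty\le C\|y-\tilde y\|_\infty$, where $C$ depends only on $m,c_1,c_2$.*

*Proof.* The map $\beta$ is a continuous selection from finitely many linear maps, one for each partition of the indices into consecutive blocks. It suffices to bound these maps. So let $x$ be constant on blocks, and suppose that $\Gamma x-y$ sums to zero over each block.

Only $O(m^2)$ entries of $\Gamma$ join a block $I$ to its complement. Hence the value $x_I$ on that block satisfies
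$$c_1|I||x_I|\le|I|\,\|y\|_\infty+C\|x\|_\infty.$$
Split $x=x^s+x^l$ into its parts on blocks of length at most $M$ and greater than $M$. Then $\|x^l\|_\infty\le C\|y\|_\infty+C\|x\|_\infty/M$.

In the orthonormal vectors $|I|^{-1/2}1_I$ of the short blocks, the compression of $\Gamma$ is again banded, with eigenvalues in $[c_1,c_2]$. By Demko, Moss and Smith (1984), the entries of its inverse are bounded by $C\varrho^{|i-j|}$, where $C$ and $\varrho<1$ depend only on $m,c_1,c_2$. Hence $\|x^s\|_\infty\le C\sqrt M\,\|y-\Gamma x^l\|_\infty$. Combining the bounds gives
$$\|x\|_\infty\le C\sqrt M\|y\|_\infty+CM^{-1/2}\|x\|_\infty.$$
Taking $M$ large completes the proof. ∎
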